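# Green and Martin Kernel Encodings Resolve Almost Every Failure of Shortest Path Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The Green and Martin Kernel Structural Encodings (GKSE and MKSE) make the Generalized Distance Weisfeiler-Lehman test (GD-WL) strictly stronger than the shortest path distance (SPD) does. The original proof of strictness uses one pair of graphs and five random walk steps. We determine the size of this gap for every encoding dimension. Among all graphs on $n$ nodes, SPD fails to identify a fraction of order $n^6 2^{-3n}$. Two steps of GKSE or MKSE reduce this to order $n^{10}2^{-5n}$, and three steps reduce it to $2^{-6n}$ up to polynomial factors. Among $d$-regular graphs with $n^{1/2+\varepsilon}\le d\le n/2$, SPD identifies almost none, while two and three steps fail on fractions $\binom nd^{-5}$ and $\binom nd^{-6}$, again up to polynomial factors. The exponent 6 is optimal: longer walks, resistance distances and full eigenspace projections cannot improve it.

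## 1 Introduction

The distinguishing power of a Graph Transformer with a relative structural encoding (SE) is commonly measured by GD-WL (1). This test refines node colors using the labels that the SE assigns to node pairs.

GKSE and MKSE were introduced in (2). Theorem 4 of that paper states that GD-WL with either encoding is strictly stronger than GD-WL with SPD. Its proof, adapted from (3), has two parts. First, the encodings reveal SPD when their dimension exceeds the diameter. Second, five steps separate the Desargues graph from the dodecahedral graph. This leaves open whether the encodings repair a few failures of SPD or most of them, and how many steps they need.

We strengthen the separation from one pair of graphs to almost every graph on which SPD fails. We do so by finding the failure probability of each test, with matching upper and lower bounds.

Our contributions are the following. (i) Two steps identify all but an $O(n^44^{-n})$ fraction of the graphs that SPD cannot identify, whereas one step identifies none of them. (ii) The failure exponent is 3 for SPD, 5 for two steps, and 6 for three or more steps. (iii) The exponents 5 and 6 persist on regular graphs of degree between $n^{1/2+\varepsilon}$ and $n/2$, where the exponent of SPD drops to 0. (iv) Three steps attain the best exponent available to any spectral encoding.

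## 2 Related Work

**Expressiveness of Structural Encodings.** GD-WL with the usual spectral distances is bounded by a test based on eigenspace projections, which is strictly weaker than 3-WL (4). Further comparisons appear in (5), and a description by homomorphism counts in (6). Flora et al. (7) show that walk encodings truncated at a linear number of steps can miss graphs that a single eigenspace separates. These separations concern worst-case pairs. Our results show that the optimal failure exponent is already reached at constant dimension.

**Identification of Random Graphs.** Color refinement identifies almost all graphs (8), with exponentially small failure probability (9). The graphs it identifies are characterized in (10; 11), and Proposition 1(a) below is a special case. Distances identify almost all regular graphs of fixed degree at least 3 (12).

The closest work on growing degrees is by Isaev et al. (13). They show that, on almost every such graph, refinement from any nontrivial coloring separates all nodes, and they obtain a canonical labeling. Qualitative identification of these graphs with the help of triangle counts should be credited to them. Our contribution is the sharp failure rate. The graphs behind our lower bounds use the twisting idea of Cai, Fürer and Immerman (14).

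## 3 Mathematical Background

### 3.1 Finite-step Green and Martin Kernels

Graphs are finite, simple and undirected. Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices. Let $\mathbf W$ be diagonal with entries $1/\max(1,\deg x)$, and put $\mathbf P=\mathbf W\mathbf A$. Following (2), define $\mathbf G^{(t)}=\sum_{i=0}^t\mathbf P^i$ and $\mathbf M^{(0)}=\mathbf I$. For $t\ge1$, define

$$
\mathbf M^{(t)}(x,y)=\frac{\mathbf G^{(t)}(x,y)}{\mathbf G^{(t)}(y,y)}\quad(x\ne y),\qquad
\mathbf M^{(t)}(x,x)=\frac{\mathbf G^{(t)}(x,x)-1}{\mathbf G^{(t-1)}(x,x)}. \tag{1}
$$

The diagonal formula is the first-return version in (2), rewritten using $\mathbf G^{(t)}=\mathbf I+\mathbf P\mathbf G^{(t-1)}$. With $k$ steps, GKSE and MKSE list these kernels for $0\le t\le k$, so their dimension is $K=k+1$.

### 3.2 GD-WL and Stable Colorings

For an SE $\psi$, GD-WL starts from a constant coloring and iterates

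$$
\chi^{t}(x)=\operatorname{hash}\{\!\{(\psi(x,y),\chi^{t-1}(y)):y\in\mathcal V\}\!\}.
$$

It *identifies* $\mathcal G$ if its color histograms distinguish $\mathcal G$ from every non-isomorphic graph.

A coloring of two graphs is *stable* if every color is equally frequent in both and the multiset above depends only on the color of $x$. By induction on $t$, such a coloring makes the graphs indistinguishable. Conversely, if $\psi$ marks the diagonal, the final coloring of two indistinguishable graphs is their coarsest stable coloring.

GKSE, MKSE and $(\mathbf P^0,\dots,\mathbf P^k)$ have the same stable colorings (Lemma 3). We call these colorings *$k$-stable*, and call their common test the *$k$-step test*. For $k\ge1$ they are *equitable*: the number of neighbors of each color depends only on a node's own color. The one-step test is ordinary color refinement.

The *deficiency* $\operatorname{def}_k(\mathcal G)$ is the number of nodes minus the number of final colors of the $k$-step test. It is nonincreasing in $k$.

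### 3.3 Random Graph Models

We use two distributions on graphs with node set $\{1,\dots,n\}$.

- In the *uniform model*, all graphs are equally likely. We put $\beta=2^n$.
- In the *regular model*, all $d$-regular graphs are equally likely. Here $nd$ is even, $n^{1/2+\varepsilon}\le d\le n/2$, and $0<\varepsilon<1/2$ is fixed. We put $\beta=\binom nd$.

In both models a node has at most $\beta$ possible neighborhoods. The *failure probability* of a test is the probability that it does not identify the sampled graph. In equalities, $n^{O(1)}$ denotes a factor between $n^{-c}$ and $n^c$, where $c$ is independent of $n$, $d$ and $K$.

## 4 Methodology: Measuring the Expressiveness of GKSE and MKSE

The proofs of the results in this section are given in Appendix B.4.

### 4.1 Expressiveness on All Graphs

**Theorem 1.** *In the uniform model, the failure probability of GD-WL is*

1. *$\left(\frac{32}{3}+o(1)\right)n^6\,2^{-3n}$ with SPD, and also with GKSE or MKSE of dimension $K=2$;*
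2. *$\left(\frac{2^{14}}{5}+o(1)\right)n^{10}\,2^{-5n}$ with GKSE or MKSE of dimension $K=3$;*
3. *$n^{O(1)}\,2^{-6n}$ with GKSE or MKSE of any dimension $K\ge4$, which may depend on $n$.*

**Corollary 1.** *Among the graphs on $n$ labeled nodes that GD-WL with SPD fails to identify, GKSE and MKSE of dimension 3 identify all but an $O(n^44^{-n})$ fraction. With dimension 2 they identify none.*

### 4.2 Expressiveness on Regular Graphs

On regular graphs of large degree, the gap is much wider.

**Theorem 2.** *In the regular model, the failure probability of GD-WL is*

1. *$1-o(1)$ with SPD;*
2. *$n^{O(1)}\binom nd^{-5}$ with GKSE or MKSE of dimension $K=3$;*
3. *$n^{O(1)}\binom nd^{-6}$ with GKSE or MKSE of any dimension $K\ge4$.*

### 4.3 Optimality among Spectral Encodings

Consider all finite products of $\mathbf A$ and $\mathbf D$, including $\mathbf I$. We call $\psi$ *spectral* if $\psi(x,y)$ is a function of their traces and their entries at $(x,y)$, $(y,x)$, $(x,x)$ and $(y,y)$.

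This class contains SPD, GKSE, MKSE, resistance distance, and the eigenspace projections of the adjacency matrix and of both Laplacians. Indeed, any function of a symmetric matrix is a polynomial in that matrix, with coefficients determined by the traces of its powers. The class is also closed under concatenation.

**Theorem 3.** *In either model, GD-WL with any spectral SE has failure probability at least $n^{-O(1)}\beta^{-6}$.*

## 5 Analysis of the Results

The exponents count pairs of nodes whose neighborhoods almost coincide. A *twin system* is a partition into pairs and singletons that is equitable. Thus every singleton is adjacent to both or neither of the nodes in each pair. Two pairs are joined by no edges, all four edges, or a perfect matching. The *pattern* of the system is the graph on the pairs whose edges record the matchings.

The first ingredient finds the smallest configurations that defeat each test. It is proved in Appendix B.2.

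**Proposition 1.** *The $k$-step test identifies $\mathcal G$ in each of the following cases.*

*(a) $k=1$ and $\operatorname{def}_1\le3$, unless the final partition is a twin system whose pattern is a triangle.*

*(b) $k=2$ and $\operatorname{def}_2\le5$, unless the final partition is a twin system whose pattern is a 5-cycle.*

*(c) $k\ge3$ and $\operatorname{def}_k\le5$.*

The second ingredient shows that each unit of deficiency costs a factor $\beta$. It is proved in Appendix A.3.

**Proposition 2.** *Fix $m\ge1$. Let $\operatorname{def}$ mean $\operatorname{def}_1$ in the uniform model and $\operatorname{def}_2$ in the regular model. Then $\Pr[\operatorname{def}\ge m]\le n^{O(1)}\beta^{-m}$.*

Three pairs suffice to defeat SPD, and five suffice to defeat two steps. Six pairs arranged by a conference matrix defeat every spectral SE. These configurations give the matching lower bounds.

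## 6 Conclusion

GKSE and MKSE repair almost every failure of SPD at dimension 3, and reach the optimal spectral failure exponent at dimension 4. These results concern exact labels and refinement run to convergence. They do not assert that a fixed dimension dominates SPD on every pair of graphs. We leave open the rates for sparser regular graphs and for a bounded number of layers.

## References

(1) B. Zhang, S. Luo, L. Wang, D. He. Rethinking the expressive power of GNNs via graph biconnectivity. ICLR, 2023.

(2) Unleashing Graph Transformers with Green and Martin Kernels. Manuscript.

(3) L. Ma et al. Graph inductive biases in transformers without message passing. ICML, 2023.

(4) B. Zhang, L. Zhao, H. Maron. On the expressive power of spectral invariant graph neural networks. ICML, 2024.

(5) M. Black, Z. Wan, G. Mishne, A. Nayyeri, Y. Wang. Comparing graph transformers via positional encodings. ICML, 2024.

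(6) J. Gai, Y. Du, B. Zhang, H. Maron, L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. ICLR, 2025.

(7) J. Flora, M. Black, W.-K. Wong, A. Nayyeri. Understanding truncated positional encodings for graph neural networks. ICML, 2026.

(8) L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. SIAM J. Comput., 1980.

(9) L. Babai, L. Kučera. Canonical labelling of graphs in linear average time. FOCS, 1979.

(10) V. Arvind, J. Köbler, G. Rattan, O. Verbitsky. Graph isomorphism, color refinement, and compactness. Comput. Complexity, 2017.

(11) S. Kiefer, P. Schweitzer, E. Selman. Graphs identified by logics with counting. MFCS, 2015.

(12) B. Bollobás. Distinguishing vertices of random graphs. Ann. Discrete Math., 1982.

(13) M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan, M. Zhukovskii. Canonical labelling of random regular graphs. Preprint, 2026.

(14) J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

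(15) B. McKay, N. Wormald. Asymptotic enumeration by degree sequence of graphs of high degree. European J. Combin., 1990.

(16) A. Liebenau, N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. J. Eur. Math. Soc., 2024.

(17) B. Rogozin. An estimate for concentration functions. Theory Probab. Appl., 1961.

(18) K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. Duke Math. J., 2006.

(19) T. Zaslavsky. Signed graphs. Discrete Appl. Math., 1982.

# A Mathematical Details

Put $p=1/2$ in the uniform model and $p=d/(n-1)$ in the regular model. We write $\Pr_p$ for probability in the random graph whose edges appear independently with probability $p$. Throughout, $n$ is large.

## A.1 Enumeration and Local Probabilities

We use two published estimates.

**Fact 1** (15; 16). *Let $d_1,\dots,d_N$ be integers with even sum and mean $\bar d\in[\sqrt N,2N/3]$, and suppose $\max_i|d_i-\bar d|=O(1)$. With $\lambda=\bar d/(N-1)$, the number of graphs with these degrees is, uniformly,*

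$$
\Theta(1)\,\big(\lambda^\lambda(1-\lambda)^{1-\lambda}\big)^{\binom N2}\prod_{i=1}^N\binom{N-1}{d_i}.
$$

**Fact 2** (Kolmogorov–Rogozin (17)). *Let $p\le2/3$. A linear combination of independent Bernoulli$(p)$ variables with $N$ nonzero coefficients takes any given value with probability $O((Np)^{-1/2})$.*

In the regular model, Fact 1 gives

$$
\Pr\nolimits_p[d\text{-regular}]=\Theta(1)\Pr[\operatorname{Bin}(n-1,p)=d]^n\ge e^{-O(n)}d^{-n/2}\ge n^{-n}. \tag{2}
$$

Conditioning $\Pr_p$ on this event gives the regular model.

**Lemma 1.** *Let $T$ be a set of $t$ nodes, with $t$ fixed. Specify all edges meeting $T$, giving every node of $T$ degree $d$ in the regular model. This specification has probability $n^{O(1)}\beta^{-t}$.*

*Proof.* In the uniform model the probability is $2^{-t(n-t)-\binom t2}$.

In the regular model, put $N=n-t$. Let $s_i\le t$ be the number of neighbors in $T$ of the $i$-th remaining node. Then $\sum s_i=td+O(1)$ and $\sum s_i^2\le t^2d$. Completions of the specification are the graphs with degrees $d-s_i$, whose sum is even.

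We compare the expression in Fact 1 across specifications. The logarithm of its entropy factor has derivative $\log(\lambda/(1-\lambda))=O(\log n)$ in the number of edges, and this number varies by $O(1)$. Moreover,

$$
\binom{N-1}{d-s_i}=\binom{N-1}{d}\left(\frac d{N-d}\right)^{s_i}e^{O(s_i^2/d)}.
$$

So all specifications have the same probability up to a factor $n^{O(1)}$. There are $n^{O(1)}\beta^t$ of them: after choosing the graph on $T$, each node of $T$ chooses $d-O(1)$ outside neighbors. ∎

## A.2 Triangle Counts

Degrees carry no information in a regular graph, so we use triangle counts instead. The proof uses the decoupling and quadratic anti-concentration method of (18).

**Lemma 2.** *In the regular model, let $(\tau_v)$ be any prescribed vector. The probability that every node $v$ lies in exactly $\tau_v$ triangles is at most $e^{O(n)}n^{-\varepsilon n/8}$.*

*Proof.* Work under $\Pr_p$. Choose disjoint sets $V_1,V_2,V_3$ of size $\lfloor\varepsilon n/12\rfloor$, and let $C$ contain the other nodes. Let $F$ be the event that every node of $C$ has degree $d$. Let $E\subseteq F$ be the event that these nodes also have the prescribed triangle counts. Exposing the edges from $C$ to $V_3$ last gives

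$$
\Pr\nolimits_p[F]\le e^{O(n)}d^{-|C|/2}.
$$

Let $Z$ be the adjacency matrix between $V_1$ and $V_2$, and let $Z'$ be an independent copy. Let $E'$ be the event $E$ for the graph with $Z$ replaced by $Z'$. Since $F$ does not depend on $Z$, the Cauchy–Schwarz inequality gives

$$
\Pr\nolimits_p[E]^2\le\Pr\nolimits_p[F]\,\Pr\nolimits_p[E\cap E'].
$$

Put $M=Z-Z'$. For $v\in C$, let $\xi_v$ and $\zeta_v$ be the indicator vectors of its neighbors in $V_1$ and $V_2$. The triangle counts at $v$ in the two graphs differ by $\xi_v^{T}M\zeta_v$. This number therefore vanishes on $E\cap E'$.

The entries of $M$ are independently nonzero with probability $2p(1-p)\ge2p/3$. Call a row *heavy* if it has at least $p|V_2|/3$ nonzero entries. By the Chernoff bound, each row fails to be heavy with probability $e^{-\Omega(pn)}$. Hence at least half the rows are heavy, except with probability $2^ne^{-\Omega(pn^2)}=e^{-\Omega(n^{3/2})}$.

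Fix such an $M$ and the graph on $C$. By Fact 2, each heavy coordinate of $M\zeta_v$ vanishes with probability $O((p^2n)^{-1/2})=O(n^{-\varepsilon})$. By Markov's inequality, $M\zeta_v$ has at least $|V_1|/4$ nonzero coordinates with probability $1-O(n^{-\varepsilon})$. Applying Fact 2 to $\xi_v$ then gives

$$
\Pr\nolimits_p[\xi_v^TM\zeta_v=0]=O(n^{-\varepsilon}).
$$

Whatever $\xi_v$ and $\zeta_v$ are, the edges to $V_3$ give $v$ degree $d$ with probability $O(d^{-1/2})$. These trials are independent over $v\in C$. Consequently,

$$
\Pr\nolimits_p[E\cap E']\le e^{O(n)}\big(d^{-1/2}n^{-\varepsilon}\big)^{|C|},\qquad
\Pr\nolimits_p[E]\le e^{O(n)}d^{-|C|/2}n^{-\varepsilon|C|/2}.
$$

Divide by the bound $e^{-O(n)}d^{-n/2}$ in eq. (2), and use $n-|C|\le\varepsilon n/4$ and $|C|\ge n/2$. ∎

## A.3 The Probability of Large Deficiency

*Proof of Proposition 2.* Put $h=\lceil1/p\rceil$, $\ell=\lceil\log^2n\rceil$ and $m_0=h\ell$. In both models, $m_0\log n=o(\log\beta)$. In the regular model this follows from $\beta\ge2^d$ and $d\ge n^{1/2+\varepsilon}$.

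**Small deficiency.** Suppose $m\le\operatorname{def}\le a$. At most $2a$ nodes lie in nonsingleton classes. Nodes of one class have the same singleton neighbors, so their neighborhoods differ in at most $2a$ nodes.

Choose an auxiliary forest with $m$ edges, each joining two nodes of one class, and with no isolated nodes. It has $t\le2m$ nodes and $t-m$ components. There are at most $n^{2m}$ such forests. For each forest, the neighborhoods of its nodes can be chosen in at most $\beta^{t-m}(n+1)^{2am}$ ways. Lemma 1 gives

$$
\Pr[m\le\operatorname{def}\le a]\le n^{O(a)}\beta^{-m}.
$$

Apply this bound with $(m,a)$ equal to $(m,m)$ and to $(m+1,m_0)$. Since $n^{O(m_0)}=\beta^{o(1)}$, we obtain $\Pr[m\le\operatorname{def}\le m_0]\le n^{O(1)}\beta^{-m}$.

As $\beta\le2^n$, it now suffices to show that $\Pr[\operatorname{def}>m_0]\le n^{-\Omega(n)}$.

**A dichotomy.** Call a partition *rich* if it has $j$ disjoint pairs $\{x_i,x_i'\}$, each inside a class, and sets $R_1,\dots,R_L$ of size $h$ such that:

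- the sets $R_s$ avoid the pairs;
- no class meets two different sets $R_s$;
- $jL\ge n\ell/6$.

Call it *coarse* if at most $\ell$ classes cover all but at most $2m_0$ nodes.

Every partition of deficiency $m'>m_0$ is rich or coarse. To see this, note that it contains at least $m'/2$ disjoint pairs inside classes.

If $m'\le n/2$, take $j=\lceil m_0/2\rceil$ pairs. At least $n/2-j$ classes avoid them. One node from each of these classes provides $L\ge n/(3h)$ sets, so the partition is rich.

Suppose $m'>n/2$. If there are $\ell$ disjoint unions of classes, each of size at least $h$, choose one set $R_s$ in each. At least $n/4-m_0\ge n/6$ pairs avoid these sets, so the partition is rich. Otherwise, fewer than $\ell$ classes have size at least $h$. Grouping the smaller classes greedily shows that they cover fewer than $2h\ell$ nodes. The partition is then coarse.

**Rich partitions.** Fix a rich partition, and let $U_s$ be the union of the classes meeting $R_s$. Under $\Pr_p$, expose all edges except those between the nodes $x_i$ and the sets $R_s$. Equitability requires $x_i$ and $x_i'$ to have equally many neighbors in $U_s$. This prescribes the values of $jL$ independent $\operatorname{Bin}(h,p)$ variables.

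Such a variable takes each of the values 0 and 1 with probability at least $1/27$, so no value has probability above $26/27$. There are at most $n^n$ partitions. Even after division by eq. (2), some rich partition is equitable with probability at most $n^{2n}(26/27)^{n\ell/6}\le n^{-n}$.

**Coarse partitions.** Consider the vectors with entries in $\{0,\dots,n^2\}$ that are constant on the classes of some coarse partition. Their number is at most

$$
(\ell+1)^n(n^2+1)^{\ell+2m_0}=n^{o(n)}.
$$

In the uniform model, degrees are constant on final classes. Expose the edges between two halves of the node set last. By Fact 2, a prescribed degree vector then has probability at most $e^{O(n)}n^{-n/4}$.

In the regular model, the number of triangles at $x$ is $\frac{d^3}{2}\sum_y\mathbf P(x,y)\mathbf P^2(x,y)$. It is constant on the classes of a 2-stable coloring, so Lemma 2 applies.

In both models, a union bound shows that the final partition is coarse with probability $n^{-\Omega(n)}$. ∎

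# B Representational Power

## B.1 Centering the Kernels

**Lemma 3.** *GKSE, MKSE and $(\mathbf P^0,\dots,\mathbf P^k)$ have the same stable colorings.*

*Proof.* GKSE and the walk probabilities determine each other by partial sums and differences, as observed in (2). The first coordinate of each encoding marks the diagonal. So in a stable coloring, the color of $y$ determines its diagonal label.

By eq. (1), the diagonal GKSE and MKSE labels determine each other recursively. Given these labels at $y$, eq. (1) also converts the off-diagonal labels at $(x,y)$ in both directions. ∎

Now let two graphs share an equitable coloring, with the same class sizes and neighbor counts. Let $\mathbf J$ be the matrix that averages over each class. It commutes with $\mathbf A$ and $\mathbf W$. Put

$$
\mathbf B=\mathbf A(\mathbf I-\mathbf J),\qquad \mathbf B^{[t]}=\mathbf B(\mathbf W\mathbf B)^{t-1}.
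$$

Then $\mathbf P^t=\mathbf P^t\mathbf J+\mathbf W\mathbf B^{[t]}$ for $t\ge1$. The first term is constant between any two classes, with the same value in both graphs. Hence $k$-stability is equivalent to stability for the labels $(\mathbf I,\mathbf B^{[1]},\dots,\mathbf B^{[k]})$.

Two classes of coprime sizes are joined completely or not at all, since their edge count is divisible by both sizes. The corresponding block of $\mathbf B$ vanishes.

For a class $C_i=\{x_i,x_i'\}$ of size 2, let $f_i=(e_{x_i}-e_{x_i'})/\sqrt2$, and let $w_i>0$ be its entry in $\mathbf W$. Define

$$
b_{ij}=f_i^T\mathbf Af_j,\qquad b^{[t]}=b\,(\operatorname{diag}(w)\,b)^{t-1}.
$$

For $i\ne j$, we have $b_{ij}=\pm1$ for a matching and $b_{ij}=0$ otherwise. The numbers $|b_{ij}|$, $b_{ii}\in\{0,-1\}$ and $w_i$ agree in the two graphs. Exchanging $x_i$ and $x_i'$ negates the off-diagonal entries in row and column $i$. This operation is switching of a signed graph (19).

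Suppose all other classes have odd size. Then the block of $\mathbf B^{[t]}$ between $C_i$ and $C_j$ is $b^{[t]}_{ij}f_if_j^T$. On these blocks, $k$-stability is therefore equivalent to the following condition.

**(S)** *The vector $(b^{[1]}_{ij},\dots,b^{[k]}_{ij})$ agrees in the two graphs, exactly if $i=j$ and up to an overall sign if $i\ne j$.*

## B.2 Graphs of Small Deficiency

*Proof of Proposition 1.* Let $\mathcal H$ be indistinguishable from $\mathcal G$, and use their joint final coloring. We construct an isomorphism that preserves colors. The class sizes $s$ satisfy $\sum(s-1)\le5$. Any class of odd size and any class of even size therefore have coprime sizes, so the two kinds can be matched independently.

**Odd classes.** Apart from singletons, there are at most two classes of size 3, or one class of size 5. A regular graph on five nodes is determined by its degree. A class of size 3 is empty or complete. Two such classes are joined by no edges, all edges, a perfect matching, or its complement. Each case is unique up to relabeling within classes.

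**A class of size 6.** Here $k\ge2$, and all other classes are singletons. Stability determines the inner product $\langle\mathbf B,\mathbf B^{[2]}\rangle$, and hence $\operatorname{tr}\mathbf B^3$. This trace is six times the number of triangles in the class, minus the cube of its internal degree.

Degree and triangle count determine a regular graph on six nodes. The only competing graphs of equal degree are the hexagon and two triangles, and their complements.

**A class $Q$ of size 4.** A regular graph on four nodes is determined by its degree. So suppose there are also one or two classes $C_i$ of size 2, in which case $k\ge2$.

There are three splittings of $Q$ into halves. Up to sign, they correspond to three orthonormal vectors with entries $\pm1/2$. The block of $\mathbf B$ between $C_i$ and $Q$ is $\sqrt2f_ig_i^T$, where $g_i$ is zero or one of these vectors with a sign. If there is only one pair, set $g_2=0$ and $b_{12}=0$.

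The graph on $Q$ is empty, complete, a perfect matching or a 4-cycle. In the last two cases it singles out a splitting. Each nonzero $g_i$ is an eigenvector of this graph, and its eigenvalue $\theta_i$ tells whether it belongs to that splitting. Direct multiplication gives

$$
\mathbf B^{[2]}_{C_1C_2}=\big((w_1b_{11}+w_2b_{22})b_{12}+2w_Q\langle g_1,g_2\rangle\big)f_1f_2^T
$$

and, if $g_1\ne0$,

$$
\big\langle\mathbf B_{C_1Q},\mathbf B^{[2]}_{C_1Q}\big\rangle
=2\big(w_1b_{11}+w_Q\theta_1+w_2b_{12}\langle g_1,g_2\rangle\big).
$$

The first identity determines $(b_{12},\langle g_1,g_2\rangle)$ up to a common sign. The second then determines $\theta_1$, and $\theta_2$ follows by symmetry. Thus the graphs agree on $b_{12}\langle g_1,g_2\rangle$ and on which of their distinguished splittings coincide.

Permutations of $Q$ realize every permutation of the three splittings. After permuting $Q$ and switching the pairs, the graphs therefore agree except possibly in the sign of $b_{12}$. There are three cases.

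- If $\langle g_1,g_2\rangle\ne0$, this sign agrees already.
- If some $g_i=0$, switching $C_i$ corrects it.
- Otherwise, some double transposition of $Q$ fixes $g_1$, negates $g_2$ and preserves the graph on $Q$. Following it by a switch of $C_2$ changes only $b_{12}$.

**At most five classes of size 2.** Consider the graph on these classes whose edges are the matchings. The sign of a cycle is the product of $b_{ij}$ along it. Call a cycle *flipped* if its sign differs between $\mathcal G$ and $\mathcal H$.

If no chordless cycle is flipped, then no cycle is flipped. Switching until the signs agree on a spanning forest then gives an isomorphism. For at most three classes, the only possible cycle is the excluded triangle. This proves (a).

Let $k\ge2$, and write $\sigma_{ijl}$ for the sign of a triangle in $\mathcal G$. For every edge $ij$, condition (S) determines

$$
b_{ij}b^{[2]}_{ij}=w_ib_{ii}+w_jb_{jj}+\sum_{l:\ ijl\text{ is a triangle}}w_l\sigma_{ijl}.
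$$

Subtracting the two graphs gives

$$
\sum_{l:\ ijl\text{ is flipped}}w_l\sigma_{ijl}=0. \tag{3}
$$

Suppose $i$ lies in a flipped triangle. Label the other indices $1,2,3,4$, adding isolated ones if necessary. Put $z_{jl}=w_jw_l\sigma_{ijl}$ if $ijl$ is flipped, and $z_{jl}=0$ otherwise. By eq. (3), $\sum_lz_{jl}=0$ for each $j$. These four equations imply

$$
z_{12}=z_{34},\qquad z_{13}=z_{24},\qquad z_{14}=z_{23},\qquad z_{12}+z_{13}+z_{14}=0.
$$

If all three values were nonzero, the first three equations would force $w_1=w_2=w_3=w_4$. Three nonzero numbers of equal absolute value cannot sum to zero. So exactly two of the values are nonzero.

Thus $i$ lies in exactly four flipped triangles, and these cover all five indices. The same conclusion then holds at every index. This gives $20/3$ flipped triangles, which is impossible. Hence no triangle is flipped.

Next, consider a chordless cycle $i,l,j,l'$. If $i$ and $j$ have no further common neighbor, then $|b^{[2]}_{ij}|=|w_l\pm w_{l'}|$ reveals its sign. The same applies to $l$ and $l'$. Otherwise the fifth index is adjacent to all four, and the sign is a product of four triangle signs. So no chordless 4-cycle is flipped. This proves (b).

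Finally, let the graph be the cycle $1,2,3,4,5$, with sign $\sigma$. Then

$$
\frac{b^{[3]}_{13}}{b^{[2]}_{13}}=w_1b_{11}+w_2b_{22}+w_3b_{33}+\sigma\,\frac{w_4w_5}{w_2}.
$$

For $k\ge3$, condition (S) determines $\sigma$. This proves (c). ∎

## B.3 Twisted Graphs

To *twist* a matching in a twin system is to replace it by the other perfect matching. This negates $b_{ij}$ and preserves all neighbor counts between classes.

A *conference system* is a twin system with six pairs, all of whose twelve nodes have the same degree, and with the following symmetric matrix $b$. Its indices are $\{\infty\}\cup\mathbb Z_5$, its diagonal is zero, and $b_{\infty i}=1$. For $i,j\in\mathbb Z_5$, we set $b_{ij}=1$ if $i-j=\pm1$ and $b_{ij}=-1$ if $i-j=\pm2$. This is the Paley conference matrix, and it satisfies $b^2=5I$.

**Lemma 4.** *Let $\mathcal G$ have a twin system. In each case below, the twisted graph $\mathcal H$ is not isomorphic to $\mathcal G$.*

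*(a) The pattern is a triangle, $\operatorname{def}_1(\mathcal G)\le3$, and one matching is twisted. Then one step does not distinguish $\mathcal G$ and $\mathcal H$.*

*(b) The pattern is a 5-cycle, $\operatorname{def}_2(\mathcal G)\le5$, and one matching is twisted. Then two steps do not distinguish them.*

*(c) The system is a conference system, $\operatorname{def}_2(\mathcal G)\le6$, and all matchings are twisted. Then no spectral SE distinguishes them.*

*Proof.* Color both graphs by the twin system. This coloring is equitable with common parameters, which gives 1-stability in (a).

In (b), the vector in (S) is $b_{ij}(1,w_ib_{ii}+w_jb_{jj})$ for adjacent indices. For nonadjacent indices with common neighbor $l$, it is $(0,\pm w_l)$. The diagonal vectors are unchanged by the twist. So the coloring is 2-stable.

In (c), let $\Omega$ be a product of copies of $\mathbf A$ and $\mathbf D$. The part $\Omega\mathbf J$ is constant between classes and agrees in both graphs. On the span of the $f_i$, the matrix $\mathbf D$ is scalar. So $\Omega(\mathbf I-\mathbf J)$ acts as $cb^t$ in $\mathcal G$ and as $c(-b)^t$ in $\mathcal H$, for some $c$ and $t$. Since $b^2=5I$, these matrices have equal diagonals and opposite off-diagonal entries.

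Given $x$, map $y$ to its partner if $x$ and $y$ lie in different pairs, and fix $y$ otherwise. This bijection preserves colors and all the entries used by a spectral SE. The traces also agree. Hence the coloring is stable for every spectral SE, and in particular it is 2-stable.

In each case, the stable coloring just constructed refines the joint final coloring, for one step in (a) and two steps in (b) and (c). The bound on the deficiency forces the two colorings to coincide. An isomorphism would therefore preserve every class, and hence every cycle sign. Each twist changes the sign of some cycle, so no isomorphism exists. ∎

## B.4 Proofs: Failure Probabilities of GKSE and MKSE

We first record two facts about SPD. A coloring stable for SPD is 1-stable, so SPD identifies every graph that one step identifies. Conversely, on graphs of diameter at most 2, every 1-stable coloring is stable for SPD.

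*Proof of Theorem 3.* Fix six pairs, and prescribe the edges among them as in a conference system. Give each pair a common set of outside neighbors. Let these sets have size $\lfloor n/2\rfloor$ in the uniform model and $d-5$ in the regular model.

There are $n^{O(1)}\beta^6$ choices. By Lemma 1, their total probability is $n^{O(1)}\beta^{-6}$. By Proposition 2, the event $\operatorname{def}_2\ge7$ has probability at most $n^{O(1)}\beta^{-7}$, which is negligible in comparison. Lemma 4(c) applies to all remaining graphs. ∎

*Proof of Theorem 1.* For item 3, Proposition 1(c) shows that failure requires deficiency at least 6. Proposition 2 gives the upper bound, and Theorem 3 gives the lower bound.

For items 1 and 2, we count twin systems. A given outside node is adjacent to both or neither node of a pair with probability $1/2$. Two pairs are joined by a perfect matching with probability $1/8$. They are joined completely or not at all with probability $1/8$ as well. So the expected numbers of systems with triangle and 5-cycle patterns are, respectively,

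$$
(1+o(1))\frac{n^6}{2^3\cdot6}\,2^{-3(n-6)}\,8^{-3}=\left(\frac{32}3+o(1)\right)n^62^{-3n},
$$

$$
(1+o(1))\frac{n^{10}}{2^5\cdot10}\,2^{-5(n-10)}\,8^{-10}=\left(\frac{2^{14}}5+o(1)\right)n^{10}2^{-5n}.
$$

A graph has only polynomially many such systems. By Proposition 2, graphs with $\operatorname{def}_1\ge4$ contribute negligibly to the first expectation. Likewise, graphs with $\operatorname{def}_2\ge6$ contribute negligibly to the second. These events are also negligible for the corresponding failure probabilities.

Exchanging the nodes of all pairs in a twin system is an automorphism, so no test splits a pair. On the remaining graphs, a counted system is therefore the final partition, and it is unique. By Proposition 1(a,b) and Lemma 4(a,b), the test fails on such a graph exactly when the system exists. This proves the claims for $K=2$ and $K=3$.

SPD inherits the upper bound for $K=2$. For the lower bound, condition on a fixed triangle system. With probability $1-O(n^2(3/4)^n)$, every two nodes have a common neighbor outside its pairs. The graph and its twist then both have diameter at most 2. So SPD fails in asymptotically all the cases counted above. ∎

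*Proof of Corollary 1.* Divide item 2 of Theorem 1 by item 1. The statement for dimension 2 is the first fact about SPD above. ∎

*Proof of Theorem 2.* The upper bounds in items 2 and 3 follow from Propositions 1 and 2. The lower bound in item 3 is Theorem 3.

For the lower bound in item 2, fix five pairs joined cyclically by matchings, with no other edges among them. Give each pair a common set of $d-2$ outside neighbors. By Lemma 1, these choices have total probability $n^{O(1)}\beta^{-5}$. Discard the negligible event $\operatorname{def}_2\ge6$ and apply Lemma 4(b).

For item 1, Lemma 1 shows that two given nodes are nonadjacent and have disjoint neighborhoods with probability at most

$$
n^{O(1)}\binom{n-d}{d}\Big/\binom nd\le n^{O(1)}e^{-d^2/n}.
$$

As $d^2/n\ge n^{2\varepsilon}$, almost all $d$-regular graphs have diameter 2. The constant coloring is stable for SPD on any two of them. By eq. (2), the number of $d$-regular graphs is at least $n^{-n}p^{-nd/2}$, which is far larger than $n!$. So those of diameter 2 form more than one isomorphism class, and SPD identifies none of them. ∎
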